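# On the Loadings of a Principal Varying Coefficient Model with an Arbitrary Index

Claude

*Autonomous unpublished manuscript*

**Abstract** The principal varying coefficient model (PVCM; Jiang, Wang, Xia and Jiang, 2013) expresses $p$ coefficient functions of an index variable through $d$ principal functions. Its theory has required smooth functions of a low-dimensional index. We show that the loadings and the linear part can be estimated without either requirement.

Besides moment and rank conditions, we assume that $d$ is fixed and known, and that $d$ of the covariates have a conditional density bounded away from zero where the nonlinear part vanishes. We also assume a pilot estimate of the principal functions whose $L_2$ error $\eta$ is below a fixed constant. Let $\delta$ be the uniform error of a pilot for the density, with $\delta=1$ if there is none.

If the density is $m$-Hölder in these $d$ covariates, $\delta$ is measured in that norm, and $p$ is fixed, the minimax rate is $n^{-1/2}(1+n\eta^2\delta^2)^{d/(4m+4+2d)}$. If it is Gaussian, with bounded mean and well-conditioned covariance that depend arbitrarily on the index, the minimax rate is
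$$N^{-1/2}\Big\{1+\frac{\log(1+N\eta^2)}{\log(e/\delta)}\Big\}^{d/4},\qquad N=n/p\ge1 .$$
In the Gaussian case an inconsistent pilot therefore yields the parametric rate up to a logarithm, whereas first-order debiasing leaves an error of order $\eta\delta$. For fixed $p$, and a Gaussian design or $m>0$, we also obtain Wald inference that does not need consistent pilots.

KEY WORDS: double machine learning; higher-order kernel; minimax rate; principal function; structure-agnostic estimation; varying coefficient model.

## 1. INTRODUCTION

Consider a response $Y\in\mathbb R$, a predictor $X\in\mathbb R^p$, and an index variable $U$ that modifies the effect of $X$ on $Y$. The varying coefficient model (VCM; Chen and Tsay, 1993; Hastie and Tibshirani, 1993) takes $Y=X^\top\beta(U)+\varepsilon$ with $p$ unknown functions. The semi-varying coefficient model (SVCM; Zhang et al., 2002; Fan and Huang, 2005) holds some of them constant. Jiang et al. (2013) noticed that the coefficient functions in the Boston housing data are nearly affine transforms of one another. They proposed the principal varying coefficient model (PVCM),
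$$\beta(u)=\theta+B\gamma(u),\qquad B\in\mathbb R^{p\times d},\tag{1.1}$$
in which only $d$ principal functions are unknown. The loadings $B$ describe which covariates interact with the index and in what proportions.

The promise of PVCM is that the difficulty of estimation is governed by $d$. Jiang et al. (2013) study a scalar index and twice differentiable coefficients, and later reduced-rank work, such as He et al. (2018), also relies on smoothing in the index. In many applications, however, there are numerous effect modifiers and some are unrecorded. The coefficients are then fitted by forests or networks (Athey et al., 2019; Farrell et al., 2020), which may converge slowly or not at all. This paper asks whether the promise survives in that setting.

The general tool for such problems is double machine learning (DML; Chernozhukov et al., 2018). If the regression function is learned with error $\eta$ and the design with error $\delta$, DML has error of order $n^{-1/2}+\eta\delta$. This product bound cannot be improved for a wide class of functionals (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). In the partially linear model it is optimal up to logarithms even for a Gaussian treatment (Jin et al., 2025). Since that model is a PVCM with $d=1$, one would expect the same barrier here.

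A small example shows why the barrier can fail. With one continuous covariate $S$, an intercept and one principal function, (1.1) becomes
$$Y=a+g(U)(S+A)+\varepsilon.\tag{1.2}$$
Each value of the index gives a regression line in $S$, and all these lines pass through the point $(-A,a)$. Near that point an error in the slope $g(U)$ has almost no effect, whatever its source. The observations there identify the parameters, although their location is itself unknown. For general $d$, the point becomes a subspace of codimension $d$.

We turn this observation into an estimator and prove that its rate is minimax, under the conditions summarized in the abstract. The dimension in the rate is $d$. Neither the dimension of $U$ nor any smoothness in $U$ appears. Table 1 compares the results with the product bound.

Table 1: Rates for $d=1$ and fixed $p$. Here $\eta_0$ is a small constant.

| Pilot errors | Product bound | Minimax, bounded density | Minimax, Gaussian |
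|---|---|---|---|
| $\eta=\eta_0,\ \delta=1$ | $1$ | $n^{-1/3}$ | $n^{-1/2}(\log n)^{1/4}$ |
| $\eta=\eta_0,\ \delta=n^{-1/10}$ | $n^{-1/10}$ | $n^{-11/30}$ | $n^{-1/2}$ |
| $\eta=\delta=n^{-1/10}$ | $n^{-1/5}$ | $n^{-2/5}$ | $n^{-1/2}$ |

Localizing where a nuisance term vanishes is an old idea in econometrics. It underlies the maximum score estimator and its smoothed version (Manski, 1975; Horowitz, 1992, 1993), where cube-root and kernel-type rates arise for a single index. It also underlies the use of stayers by Graham and Powell (2012).

The product bound has been improved in other ways. Mackey et al. (2018) and Jin et al. (2025) use independent non-Gaussian treatment noise, and Bonhomme et al. (2024) use a specified conditional likelihood. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) separate the approximation and stochastic errors of a given learner in the partially linear model. We use no likelihood for $Y$ and no information about the learner beyond its error. To our knowledge, the rates obtained here are new.

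Section 2 gives the representation and identification of the model. Section 3 constructs the estimator, Section 4 proves its optimality, and Section 5 treats inference. Section 6 concludes. Regularity conditions and proofs are in the Appendix.

## 2. MODEL REPRESENTATION AND IDENTIFICATION

Let $(Y_i,X_i,U_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,U)$, where $U$ takes values in an arbitrary measurable space. We assume (1.1) with $1\le d<p$ and $E(\varepsilon\mid X,U)=0$.

Write $X=(S^\top,T^\top)^\top$, where $S\in\mathbb R^d$ collects $d$ covariates whose rows in $B$ form an invertible block $B_1$. We call them *anchors*. The remaining covariates $T$ may be discrete and may include an intercept. Partition $\theta$ and $B$ accordingly, and put $g=\theta_1+B_1\gamma$, $A=B_2B_1^{-1}$ and $a=\theta_2-A\theta_1$. Then
$$Y=g(U)^\top Z(A)+a^\top T+\varepsilon,\qquad Z(A)=S+A^\top T.\tag{2.1}$$
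The parameter of interest is the $(p-d)\times(d+1)$ matrix $\alpha=(a,A)$, which determines the affine space spanned by the coefficients. The model has no separate linear part exactly when $a=0$. A zero row of $A$ corresponds to a constant coefficient, and $A=0$ gives SVCM.

Let $\tilde g$ be a pilot with $E\|g(U)-\tilde g(U)\|^2\le\eta^2$. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. The pilot is treated as fixed. It may come from any VCM fit to an independent sample, on which we condition. Put $G=(1,g(U)^\top)^\top$ and $\tilde G=(1,\tilde g(U)^\top)^\top$. For every candidate $\alpha'=(a',A')$,
$$Y-\tilde g(U)^\top Z(A')-a'^\top T=\varepsilon+\{g(U)-\tilde g(U)\}^\top Z(A')+T^\top(\alpha-\alpha')G.\tag{2.2}$$
The pilot error is multiplied by the *candidate* value $Z(A')$. It therefore disappears on the set $Z(A')=0$, even when $A'$ is far from $A$. On that set only noise and a term linear in $\alpha-\alpha'$ remain.

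Let $f(s\mid T,U)$ be the conditional density of the anchors, and let $\tilde f(s\mid T,U)$ be a fixed pilot for it. We consider two designs. In both, $0<\delta\le1$, the constants $M,L,R,c_0$ are fixed, and the requirements hold for almost every $(T,U)$.

**(H)** (*Hölder design*, $m\ge0$). As functions of $s$, both $f$ and $\tilde f$ have $C^m$ norm at most $L$ and are at least $c_0$ on $\{\|s\|\le R+2\}$. Moreover $\|f-\tilde f\|_{C^m}\le2L\delta$.

**(G)** (*Gaussian design*). Both $f$ and $\tilde f$ are normal densities, with means of norm at most $M$ and covariance eigenvalues in $[1/M,M]$. Their means, and their covariances in operator norm, differ by at most $2M\delta$.

The $C^0$ norm is the supremum norm, so $m=0$ asks only for a bounded density. When $\delta=1$, any admissible $\tilde f$ will do and nothing need be learned about the design. Neither condition asks for continuity in $(T,U)$.

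## 3. LOCALIZED ESTIMATION OF PVCM

Let $\omega:\mathbb R^d\to[0,1]$ be a Lipschitz function equal to one for $\|x\|\le R$ and zero for $\|x\|\ge R+1$. For a kernel $K$, define the score
$$\psi(\alpha')=\frac{\omega(A'^\top T)\,K\{Z(A')\}}{\tilde f(S\mid T,U)}\,\{Y-\tilde g(U)^\top Z(A')-a'^\top T\}\,T\tilde G^\top,\tag{3.1}$$
with the ratio read as zero when its numerator is zero. Each kernel comes with a bias factor $b$ and a variance factor $v$.

Under (H), take $K(z)=h^{-d}K_1(z/h)$. Here $K_1$ is bounded, is supported in the unit ball, integrates to one, and has vanishing moments of orders $1,\dots,\max(1,\lceil m\rceil)$. It is nonnegative if $m=0$. Put
$$b=\delta h^{m+1},\qquad v=h^{-d}.$$

Under (G), let $\varphi_\tau$ be the $N(0,\tau I_d)$ density for a small constant $\tau$, and let $\mathcal L_j$ be the Laguerre polynomial of degree $j$ with parameter $d/2-1$. Take
$$K(z)=\varphi_\tau(z)\sum_{j=0}^k\mathcal L_j\Big(\frac{\|z\|^2}{2\tau}\Big),\qquad b=(\delta/e)^k,\qquad v=k^{d/2}.\tag{3.2}$$
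This is a radial form of the Gaussian-based kernels of Wand and Schucany (1990).

Let $\psi_i$ be the score of the $i$th observation, and let $\Pi$ be the projection onto $\{\|\alpha'\|\le M\}$. Starting from $\alpha_0=0$, compute
$$\alpha_i=\Pi\Big\{\alpha_{i-1}+\frac{\lambda}{i+1}\psi_i(\alpha_{i-1})\Big\},\qquad\hat\alpha=\alpha_n,\tag{3.3}$$
where $\lambda$ is a sufficiently large constant. This takes one pass through the data and needs no initial estimator of $\alpha$. Define
$$r_H(N)=N^{-1/2}(1+N\eta^2\delta^2)^{d/(4m+4+2d)},\qquad r_G(N)=N^{-1/2}\Big\{1+\frac{\log(1+N\eta^2)}{\log(e/\delta)}\Big\}^{d/4}.$$

**Theorem 1.** *Assume (C.1)–(C.3) in the Appendix and either (H) or (G). There are constants $\eta_0,h_0,k_0,C>0$, not depending on $n,p,\eta,\delta$ or the index space, such that for $\eta\le\eta_0$ and $h\le h_0$ or $k\ge k_0$,*
$$E\|\hat\alpha-\alpha\|^2\le C(\eta^2b^2+pv/n).\tag{3.4}$$
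*Let $N=n/p\ge1$. Then:*

*(1) Under (H), the choice $h=h_0(1+N\eta^2\delta^2)^{-1/(2m+2+d)}$ gives $E\|\hat\alpha-\alpha\|^2\le Cr_H^2(N)$.*

*(2) Under (G), the choice $k=k_0+\lceil\log(1+N\eta^2)/\log(e/\delta)\rceil$ gives $E\|\hat\alpha-\alpha\|^2\le Cr_G^2(N)$.*

The tuning for $\eta=\eta_0$ and $\delta=1$ is always valid, so the pilot errors need not be known. It gives the rate $N^{-(m+1)/(2m+2+d)}$ under (H) and $N^{-1/2}\{\log(e+N)\}^{d/4}$ under (G). Any consistent pilot eventually qualifies, however slowly it converges.

The estimator sees $U$ only through the two pilots. Components of the index that the pilots do not use may therefore be unobserved, and may be dependent on $X$, as long as the stated conditions hold for the full index.

## 4. MINIMAX OPTIMALITY

Fix the pilots. Let $\mathcal P_H$ and $\mathcal P_G$ be the sets of all laws of $(Y,X,U)$ that satisfy (2.1), (C.1)–(C.3), and respectively (H) or (G). For a parameter $\vartheta$ and a class $\mathcal P$, write
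$$\mathcal R(\vartheta;\mathcal P)=\inf_{\hat\vartheta}\sup_{P\in\mathcal P}\big(E_P\|\hat\vartheta-\vartheta\|^2\big)^{1/2}.$$
Condition (C.4) in the Appendix makes these classes nontrivial and takes $\tilde f$ to be a fixed reference density.

**Theorem 2.** *Assume (C.4). There is $c>0$ such that the following hold for all $0<\eta\le\eta_0$, $0<\delta\le1$ and $N=n/p\ge1$.*

*(1) For $\vartheta=a$ and for $\vartheta=A$,*
$$\mathcal R(\vartheta;\mathcal P_H)\ge c\,r_H(n),\qquad\mathcal R(\vartheta;\mathcal P_G)\ge c\,r_G(n).$$

*(2) For the whole parameter,*
$$\mathcal R(\alpha;\mathcal P_G)\ge c\,r_G(N),\qquad\mathcal R(\alpha;\mathcal P_H)\ge c\,r_H(N)/\sqrt{\log(e+N)}.$$

Theorems 1 and 2 determine the minimax rate exactly under (H) for fixed $p$, and under (G) for every $p\le n$. They also determine when root-$n$ estimation is possible for fixed $p$.

- Under (H), it is possible if and only if $\eta\delta=O(n^{-1/2})$. When $\sqrt n\eta\delta\to\infty$, the minimax risk is of strictly smaller order than the product bound.
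- Under (G), it is possible if and only if $\log(1+n\eta^2)=O\{\log(e/\delta)\}$. Any polynomial rate for the design pilot suffices, even if $\tilde g$ is inconsistent. Without a design pilot, the logarithmic loss cannot be avoided.

We measure the design error in a stronger norm than is usual for DML. The next result shows that the norm alone does not explain the gain.

**Corollary 1.** *Modify (H) and (C.4) by requiring the densities, including the reference density, to vanish on the unit ball instead of being bounded below. Then the minimax risks of $a$ and of $A$ are at least $c(n^{-1/2}+\eta\delta)$.*

Thus the product bound returns when the design can avoid the set where the nonlinear part vanishes. The partially linear model, whose anchor is the constant one, is the extreme case.

## 5. REFINEMENT AND INFERENCE

Let $p$ be fixed and $n$ even. Compute $\hat\alpha$ from the first half of the sample. Let $\Psi_n(\alpha')$ be the average of $\operatorname{vec}\psi_i(\alpha')$ over the second half, and let $\hat\Omega$ be the sample covariance of these vectors at $\alpha'=\hat\alpha$.

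When the pilot is inconsistent, the usual plug-in Jacobian is wrong, so we differentiate numerically. Put $\sigma_n=(v/n)^{1/2}$, and let $E_j$ be the matrix with $\operatorname{vec}E_j$ equal to the $j$th unit vector. Let $\hat J$ have $j$th column
$$\sigma_n^{-1/2}\{\Psi_n(\hat\alpha-\sigma_n^{1/2}E_j)-\Psi_n(\hat\alpha)\},$$
and define $\operatorname{vec}\bar\alpha=\operatorname{vec}\hat\alpha+\hat J^{-1}\Psi_n(\hat\alpha)$.

**Theorem 3.** *Assume the conditions for (3.4) and (C.5), with either (G), or (H) for some $m>0$. Suppose $\sigma_n\to0$ and $\eta b=o(\sigma_n)$. Then, along every sequence of laws satisfying these conditions, $\|\bar\alpha-\alpha\|=O_p(\sigma_n)$ and*
$$\sqrt{n/2}\;\hat\Omega^{-1/2}\hat J\operatorname{vec}(\bar\alpha-\alpha)\xrightarrow{D}N(0,I).$$
*Under a hypothesis of $q$ fixed, linearly independent linear restrictions on $\alpha$, the Wald statistic based on the covariance estimate $2n^{-1}\hat J^{-1}\hat\Omega(\hat J^{-1})^\top$ converges to $\chi^2(q)$.*

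Under (G) one may take $k=k_0+\lceil\log n\rceil$. Under (H) one may take any $h=o(n^{-1/(2m+2+d)})$ with $nh^d\to\infty$. Neither choice depends on $\eta$ or $\delta$.

The hypothesis $a=0$ is the one on the linear part considered by Jiang et al. (2013). The hypothesis that a row of $A$ is zero asks whether a covariate interacts with the index. Both can now be tested with an arbitrary index and an inconsistent pilot.

## 6. CONCLUSION

When the design reaches the set where the nonlinear part vanishes, the minimax rate for the loadings of a PVCM depends on the number of principal functions and on the regularity of $d$ covariates. The index enters only through the errors of the pilots, and the coefficient pilot need only be accurate to a fixed constant.

The results have limits. The number $d$ and the anchors are taken as known, and the anchors must be continuous. Reaching the accuracy $\eta_0$ may itself take many observations when the index is complex. The lower bounds use errors whose law depends on $(X,U)$, which the model allows, so a stronger error model might permit faster rates. Under (H) with growing $p$, a factor $\sqrt{\log(e+N)}$ remains between our bounds. Finite-sample performance is not studied here.

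## APPENDIX: TECHNICAL DETAILS

The following conditions are used.

(C.1) (*Boundedness and Moments*). We have $\|\alpha\|\le M$, $\|g\|\le M$, $E(y^\top T)^8\le M$ for all unit vectors $y$, and $E(\varepsilon^2\mid X,U)\le L(1+\|S\|^2)$.

(C.2) (*Rank*). For every matrix $D$ of the size of $\alpha$ and every $\|A'\|\le M$,
$$E\big[(T^\top DG)^2\,1\{\|A'^\top T\|\le R\}\big]\ge c_0\|D\|^2.$$

(C.3) (*The Pilot*). We have $\|\tilde g\|\le M$ and $E\|g(U)-\tilde g(U)\|^2\le\eta^2$.

(C.4) (*Lower Bounds Only*). We have $\|\tilde g\|\le M-1$, and $E\tilde G\tilde G^\top$ is nonsingular under some atomless law $P_U$ on the index space. The design pilot is a fixed density $f_0$. Under (G) it is standard normal. Under (H) it is smooth, even, compactly supported, and positive on $\{\|s\|\le R+2\}$. The constants $M$, $R$ and $L$ are large enough, in that order, and $c_0$ and $\eta_0\le1$ are small enough.

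(C.5) (*Inference Only*). We have $E(\varepsilon^2\mid X,U)\ge c_0$ and $E(\varepsilon^4\mid X,U)\le L(1+\|S\|^4)$.

For $m>0$ and $j=\lceil m\rceil-1$, the $C^m$ norm bounds the derivatives up to order $j$ and the $(m-j)$-Hölder constants of those of order $j$. The letters $c,C,C_1,\dots$ denote positive constants that do not depend on $n,p,\eta,\delta,h$ or $k$, except that $p$ is fixed in the proof of Theorem 3.

By (C.1) and Minkowski's inequality, for every matrix $H$,
$$E\|H^\top T\|^8\le M\|H\|^8,\qquad E\|T\|^8\le Mp^4.\tag{A.1}$$
The Cauchy–Schwarz and Markov inequalities then show that the indicator in (C.2) removes at most $C\|D\|^2/R$. So (C.2) holds for large $R$ under the customary assumption that $E(TT^\top\mid U)$ and $\operatorname{cov}\{g(U)\}$ have eigenvalues bounded away from zero.

Fix $(T,U)$ and $x\in\mathbb R^d$ with $\|x\|\le R+1$. Put $\ell(z)=(f/\tilde f)(z-x)$ and
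$$w(x)=\int K(z)\ell(z)\,dz,\qquad\zeta(x)=\int zK(z)\ell(z)\,dz.$$

**Lemma 1.** *Under (H) with $h\le h_0$, or (G) with $k\ge k_0$, the following hold uniformly in $(x,T,U)$.*

*(i) $c\le w(x)\le C$ and $\|\zeta(x)\|\le Cb$.*

*(ii) $\int(1+\|z\|)^jK(z)^j(f/\tilde f^{\,j})(z-x)\,dz\le Cv^{j-1}$ for $j=2,4$, and $\int K(z)^2(f/\tilde f^{\,2})(z-x)\,dz\ge cv$.*

*(iii) Under (G), or (H) with $m>0$, the function $w$ is Hölder continuous with a fixed exponent and constant.*

**Proof.** Assume (H) and $h_0\le1$. On the unit ball, $c\le\ell\le C$, and $\ell-1$ has $C^m$ norm at most $C\delta$. Hence $\ell$ differs from a polynomial of degree at most $\max(0,\lceil m\rceil-1)$ by at most $C\delta\|z\|^m$. The kernel annihilates $z$ times this polynomial, so $\|\zeta\|\le C\delta h^{m+1}$.

If $m=0$, the bounds on $w$ follow from $K\ge0$. If $m>0$, then $w=\ell(0)+O(h^{\min(m,1)})$, which gives the bounds for small $h_0$. In that case $w$ also inherits the Hölder continuity of $f/\tilde f$. Part (ii) follows by scaling.

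Now assume (G). We have $\ell=e^Q$, where $Q$ is a quadratic polynomial with coefficients $O(\delta)$. Choose $C_1$ so that $q(z)=C_1(1+\|z\|^2)$ satisfies $|Q|\le\delta q$ and $(1+\|z\|)^j(f/\tilde f^{\,j})(z-x)\le e^{q}$ for $j=2,4$. Take $\tau=1/(40C_1)$.

The Laguerre generating function gives
$$\varphi_\tau(z)\sum_{j\ge0}t^j\mathcal L_j\big(\|z\|^2/2\tau\big)=\varphi_{\tau(1-t)}(z).$$
Comparing coefficients of $t^j$ in the Fourier transforms shows that
$$\hat K(y)=e^{-\tau\|y\|^2/2}\sum_{j=0}^k\frac{(\tau\|y\|^2/2)^j}{j!}.$$
Thus $\hat K(y)=1+O(\|y\|^{2k+2})$, and $\int KP=P(0)$ for every polynomial $P$ of degree at most $2k+1$. Orthogonality of the $\mathcal L_j$ and positivity of $\hat K$ give
$$\int K^2/\varphi_\tau=\binom{k+d/2}{k}\le Cv,\qquad\sup|K|=K(0)=\varphi_\tau(0)\binom{k+d/2}{k}\le Cv.\tag{A.2}$$
Since $e^q\le C/\varphi_\tau$, the upper bounds in (ii) follow.

The value $\hat K(y)$ is a Poisson probability, which is at least $1/2$ when $\tau\|y\|^2\le k$. So $\int K^2\ge cv$ by Plancherel's identity. By the first bound in (A.2), at least half of this integral comes from a ball of fixed radius. This proves the lower bound in (ii).

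Let $P=\sum_{j\le k}Q^j/j!$, which has degree at most $2k$. Using $y^j/j!\le e^{-2j}\exp(e^2y)$ for $y\ge0$, we get
$$|\ell-P|\le\frac{(\delta q)^{k+1}}{(k+1)!}e^q\le(\delta/e^2)^{k+1}e^{9q}.$$
Let $\phi$ be an affine function with bounded coefficients. Then $\int K\phi P=\phi(0)P(0)$. Also $\int\varphi_\tau\phi^2e^{18q}\le C$ by the choice of $\tau$. The Cauchy–Schwarz inequality and (A.2) now give
$$\Big|\int K\phi\,\ell-\phi(0)\ell(0)\Big|\le Ck^{d/4}(\delta/e^2)^{k+1}\le Cb.$$
Taking $\phi=1$ and $\phi=z_j$ proves (i) for large $k_0$, because $c\le\ell(0)\le C$. Taking $\phi=\partial Q/\partial z_j$ bounds the gradient of $w$, which proves (iii). □

**Lemma 2.** *Assume (C.1)–(C.3) and the conditions of Lemma 1. For $\|\alpha'\|\le M+1$,*
$$\operatorname{vec}E\psi(\alpha')=J(A')\operatorname{vec}(\alpha-\alpha')+\varrho(A'),\qquad\|\varrho(A')\|\le C\eta b,\qquad E\|\psi(\alpha')\|^2\le Cpv,$$
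*where $J(A')=E\{(\omega w)(A'^\top T)\,(\tilde G\otimes T)(G\otimes T)^\top\}$. If $\eta\le\eta_0$ and $\eta_0$ is small enough, there is a constant $\mu>0$ such that $y^\top J(A')y\ge2\mu\|y\|^2$ for all $y$ and all $\|A'\|\le M$.*

**Proof.** Put $\Delta=g(U)-\tilde g(U)$. Insert (2.2) into (3.1), and integrate out first $\varepsilon$ and then $S$. This gives the stated identity with
$$\varrho(A')=E\{(\omega\zeta)(A'^\top T)^\top\Delta\;(\tilde G\otimes T)\}.$$
For any matrix $H$, Lemma 1(i) and (A.1) give
$$|\varrho^\top\operatorname{vec}H|\le Cb\,E(\|\Delta\|\,\|H^\top T\|)\le Cb\eta\|H\|.$$

Next let $y=\operatorname{vec}D$. By Lemma 1(i), (C.2) and (A.1),
$$y^\top J(A')y=E\{\omega w\,(T^\top D\tilde G)(T^\top DG)\}\ge cc_0\|D\|^2-CE(\|\Delta\|\,\|D^\top T\|^2)\ge(cc_0-C\eta)\|D\|^2.$$

Finally, $\|S\|\le\|Z(A')\|+R+1$ wherever $\omega\ne0$. So (2.2), (C.1) and Lemma 1(ii) give
$$E\|\psi(\alpha')\|^2\le Cv\,E\big[\{1+\|(\alpha-\alpha')^\top T\|^2\}\|T\|^2\big]\le Cpv.\qquad\square$$

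**Proof of Theorem 1.** We use the standard recursion for stochastic approximation (Nemirovski et al., 2009). By Lemma 2, for $\|\alpha'\|\le M$,
$$\langle E\psi(\alpha'),\alpha-\alpha'\rangle\ge\mu\|\alpha-\alpha'\|^2-C\eta^2b^2.$$
Take $\lambda\ge1/\mu$ and put $e_i=E\|\alpha_i-\alpha\|^2$. The projection does not increase the distance to $\alpha$, and $\alpha_{i-1}$ is independent of the $i$th observation. Therefore
$$e_i\le\frac{i-1}{i+1}e_{i-1}+\frac{C\eta^2b^2}{i+1}+\frac{Cpv}{(i+1)^2}.$$
Multiplying by $i(i+1)$ and summing over $i\le n$ proves (3.4). Each stated tuning satisfies $\eta^2b^2\le v/N$, and $v/N$ is of order $r_H^2(N)$ or $r_G^2(N)$. □

For the lower bounds, we hide a random label in each cell of a fine partition of the index space, in the spirit of Robins and Ritov (1997). The label controls both the design and the error of the pilot. Call a density *admissible* if it satisfies the design condition under study relative to $\tilde f=f_0$.

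**Lemma 3.** *Assume (C.4). Let $\xi$ be a random label that carries an admissible density $f_\xi$ and a vector $\kappa_\xi\in\mathbb R^d$ with $\|\kappa_\xi\|\le W$. Suppose an involution $\xi\mapsto\xi^*$ preserves the law of $\xi$ and satisfies $\kappa_{\xi^*}=-\kappa_\xi$. Put $\bar f=Ef_\xi$ and $F=E\kappa_\xi f_\xi$, and let $\mathcal I>0$ satisfy*
$$\mathcal I\ge\int\{\bar f(s)-s^\top F(s)\}^2/\bar f(s)\,ds.$$
*Then, with $\eta/0=\infty$:*

*(1) The minimax risks of $a$ and of $A$ are at least $c\min\{1,\eta/W,(n\mathcal I)^{-1/2}\}$.*

*(2) The minimax risk of $a$ is at least $c\min\{(N\mathcal I)^{-1/2},\ \min(1,\eta/W)/\sqrt{\log(e+1/\mathcal I)}\}$.*

**Proof.** Let $U\sim P_U$. Independently, let $T$ have first coordinate one and independent random signs as its other coordinates. Then $ETT^\top=I$ and $E(y^\top T)^8\le105$ for unit $y$. By (C.4) and the remark after (A.1), condition (C.2) holds for every $g$ with $\sup\|g-\tilde g\|\le\eta_0$.

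Split the index space into $\mathcal J$ cells of equal probability, and give the cells independent labels. Write $\xi(U)$ for the label of the cell containing $U$. Two observations share a cell with probability at most $n^2/\mathcal J$, which is negligible for large $\mathcal J$. When they do not, the observations are independent given $U_1,\dots,U_n$, each with its own label averaged out.

For $|y|\le M(1+\|S\|)$, let $\mathcal B(y)$ be the law on the two points $\pm2M(1+\|S\|)$ with mean $y$. It is affine in $y$, and the Kullback–Leibler (KL) divergence between $\mathcal B(y)$ and $\mathcal B(y')$ is at most $C(y-y')^2$.

(1) Let $t$ be a small multiple of the stated minimum. Fix $l\in\{0,1\}$, and index the entries of $\tilde G$ and the columns of $\alpha$ from zero. Thus $l=0$ refers to $a$ and $l=1$ to $A$. Under both hypotheses below, $S$ has conditional density $f_{\xi(U)}$ and $Y$ has law $\mathcal B$ with the mean prescribed by (2.1).

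- Under $H_0$, $\alpha=0$ and $g=\tilde g+t\tilde G_l\kappa_{\xi(U)}$.
- Under $H_1$, $g=\tilde g$, and the only nonzero entry of $\alpha$ is $t$, in the first row and column $l$.

Every realization of the labels gives a law in the class. After averaging over labels, $S$ has density $\bar f$ under both hypotheses. The response has law $\mathcal B$, with respective means
$$\tilde g^\top S+t\tilde G_l\,S^\top F(S)/\bar f(S)\qquad\text{and}\qquad\tilde g^\top S+t\tilde G_l.$$
The KL divergence of the sample is therefore at most $Cnt^2\mathcal I$. By Pinsker's inequality, the two mixtures are at total variation distance at most $1/2$. Le Cam's method (Tsybakov, 2009, Chapter 2) gives a risk of at least $ct$.

(2) Let $r=p-d$, and let $t\sqrt r$ be a small multiple of the stated minimum. Put
$$\Gamma=2t+t\sqrt{2r\log(e+1/\mathcal I)},$$
so that $\Gamma\le\min(1,\eta/W)$. Write $[y]$ for $y$ truncated to $[-\Gamma,\Gamma]$. Give each cell an additional independent label $\upsilon$, uniform on $[-\Gamma,\Gamma]$.

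For $a\in\{\pm t\}^r$, take $A=0$ and $g=\tilde g-\Gamma\kappa_{\xi(U)}$. Let $S$ have density $f_{\xi(U)}$ if $\upsilon(U)\le a^\top T$, and density $f_{\xi(U)^*}$ otherwise. Let $Y=Y'+Y''$, where the two terms are conditionally independent with
$$Y'\sim\mathcal B(g^\top S+[a^\top T]),\qquad Y''\sim N(a^\top T-[a^\top T],\,1).$$
These laws belong to the class.

Since $E\kappa_\xi f_{\xi^*}=-F$, averaging over labels gives $S$ the density $\bar f$ for every $a$ and $T$. It gives $Y'$ the law $\mathcal B$ with mean
$$\tilde g^\top S+[a^\top T]\{1-S^\top F(S)/\bar f(S)\}.$$
Change one sign of $a$. The mean of $Y'$ moves by at most $2t|1-S^\top F/\bar f|$. The mean of $Y''$ moves by at most $2t$, and only if $|a^\top T|>\Gamma-2t$. By Hoeffding's inequality, this event has probability at most $2\mathcal I$.

Hence neighbouring mixtures have KL divergence at most $Cnt^2\mathcal I$ when the cells are distinct, even if $Y'$ and $Y''$ are both observed. This is small, because $n/r\le(d+1)N$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives a squared risk of at least $crt^2$. □

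**Proof of Theorem 2.** Write $\bar n=n$ for part (1) and $\bar n=N$ for part (2). A single label with $f_\xi=f_0$, $\kappa_\xi=0$ and $\mathcal I=1$ gives the lower bound $c\bar n^{-1/2}$ for both designs.

*Hölder design.* We may assume $\bar n\eta^2\delta^2\ge1$. Put $h=(\bar n\eta^2\delta^2)^{-1/(2m+2+d)}$. Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to one near the origin and zero outside the unit ball. The function
$$\phi(s)=s\|s\|^{-2}\{1-\chi(s/h)\}$$
is odd and has $C^m$ norm at most $Ch^{-m-1}$. For $\xi$ uniform on $\{\pm1\}^d$, put $\xi^*=-\xi$ and
$$f_\xi=f_0(1+c_1\delta h^{m+1}\xi^\top\phi),\qquad\kappa_\xi=\xi/(c_1\delta h^{m+1}).$$
For small $c_1$, each $f_\xi$ is an admissible density. We have $\bar f=f_0$, $F=f_0\phi$, and $\bar f-s^\top F=f_0\chi(s/h)$. So we may take $W=C/(\delta h^{m+1})$ and $\mathcal I=Ch^d$. Both $\eta/W$ and $(\bar n\mathcal I)^{-1/2}$ are of order $r_H(\bar n)$, and Lemma 3 gives the claims.

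*Gaussian design.* Fix an integer $k\ge1$. We construct a signed mixture of nearby normal densities that imitates $f_0(s)s/\|s\|^2$ outside a ball of radius about $k^{-1/2}$.

*Step 1: a localized function.* With $\mathcal T_k$ the Chebyshev polynomial, put
$$\mathsf p(x)=\Big\{\frac{1-\mathcal T_k(1-2x)}{2k^2x}\Big\}^d.$$
This polynomial has degree less than $dk$ and $\mathsf p(0)=1$. On $[0,1]$ it satisfies $0\le\mathsf p(x)\le\min\{1,(k^2x)^{-d}\}$. The absolute values of its coefficients sum to at most $\mathcal T_k(3)^d\le6^{dk}$. Hence $|\mathsf p(x)|\le(6x)^{dk}\le e^{6dkx}$ for $x\ge1$.

Define
$$y(s)=\exp\{-\delta\|s\|^2/(2dk)\},\qquad x(s)=\frac{1-y(s)}{48\delta},\qquad P(s)=\mathsf p\{x(s)\}.$$
Then $c\min(\|s\|^2/k,1)\le x(s)\le\|s\|^2/(96dk)$. It follows that $|P(s)|\le e^{\|s\|^2/16}$ everywhere, and that $x(s)>1$ forces $\|s\|^2>k$. Where $x(s)\le1$, we have $P(s)\le C\min\{1,(k\|s\|^2)^{-d}\}+Ck^{-2d}$. Integrating over the two regions gives
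$$\int P^2f_0\le Ck^{-d/2}.\tag{A.3}$$

*Step 2: a mixture representation.* Expand $P=\sum_{j=0}^{dk}c_jy^j$. Then $\sum c_j=1$ and $\sum|c_j|\le(6/\delta)^{dk}$. Moreover
$$\frac{1-y(s)^j}{\|s\|^2}=\frac12\int_0^{j\delta/(dk)}e^{-t\|s\|^2/2}\,dt.$$
Hence there is a function $\nu$ with $|\nu|\le(6/\delta)^{dk}$ such that
$$\frac{1-P(s)}{\|s\|^2}=\int_0^\delta\nu(t)e^{-t\|s\|^2/2}\,dt.\tag{A.4}$$

Put $\pi=k^{-d}/2$ and $\varsigma=\delta k^{-d}$. With probability $1-\pi$, let the label be null, with $f_\xi=f_0$ and $\kappa_\xi=0$. Otherwise let $\xi=(t,j,\sigma)$ be uniform on $[0,\delta]\times\{1,\dots,d\}\times\{\pm1\}$, and put
$$f_\xi(s)=\mathcal Z_t^{-1}\exp(\sigma\varsigma s_j-t\|s\|^2/2)f_0(s),\qquad\kappa_\xi=\frac{\sigma d\,\delta\,\nu(t)\mathcal Z_t}{\pi\varsigma}\,\mathbf e_j.$$
Here $\mathbf e_j$ is the $j$th unit vector and $\mathcal Z_t\le e^{1/2}$ is the normalizing constant. The density $f_\xi$ is normal, with mean $\sigma\varsigma\mathbf e_j/(1+t)$ and covariance $I/(1+t)$, so it is admissible. The involution reverses $\sigma$.

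By (A.4), the $j$th coordinate of $F$ is $f_0(1-P)\sinh(\varsigma s_j)/(\varsigma\|s\|^2)$. Therefore
$$s^\top F=f_0(1-P)(1+\rho),\qquad|\rho(s)|\le\varsigma^2\|s\|^2e^{\|s\|}.$$

*Step 3: the bound.* Write $\bar f=(1-\pi)f_0+\pi f_1$. Since $\bar f\ge f_0/2$ and $\bar f\ge\pi f_1$, we have $\int(\bar f-f_0)^2/\bar f\le2\pi$. Together with (A.3), this gives
$$\int\frac{(\bar f-s^\top F)^2}{\bar f}\le4\pi+4\int f_0\{P-(1-P)\rho\}^2\le Ck^{-d/2}.$$
So we may take $\mathcal I=Ck^{-d/2}$ and $W=Ck^{2d}(6/\delta)^{dk}$. For some $C_2$, we have $W\sqrt{\log(e+1/\mathcal I)}\le(e/\delta)^{C_2k}$. Both parts of Lemma 3 then give the lower bound
$$c\min\{\eta(\delta/e)^{C_2k},\ \bar n^{-1/2}k^{d/4}\}.\tag{A.5}$$

Let $\Lambda=\log(1+\bar n\eta^2)/\log(e/\delta)$ and $C_3=2(C_2+d)$. If $\Lambda<C_3$, the bound $c\bar n^{-1/2}$ already suffices. Otherwise take $k=\lfloor\Lambda/C_3\rfloor$. Then $(e/\delta)^{C_3k}\le1+\bar n\eta^2\le2\bar n\eta^2$, so
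$$\eta(\delta/e)^{C_2k}\ge(2\bar n)^{-1/2}(e/\delta)^{dk}\ge(2\bar n)^{-1/2}k^{d/4}.$$
Thus (A.5) is at least $c\,r_G(\bar n)$. □

**Proof of Corollary 1.** Use the Hölder construction with $h=1$. Now $f_0\chi=0$, so $\mathcal I$ may be taken arbitrarily small, while $W=C/\delta$. Lemma 3(1) gives the bound $c\eta\delta$. The single label gives $cn^{-1/2}$ as before. □

**Proof of Theorem 3.** By (3.4), $\|\hat\alpha-\alpha\|=O_p(\sigma_n)$. We condition on the first half of the sample.

By Lemma 1(iii) and (A.1), the maps $A'\mapsto J(A')$ are uniformly equicontinuous. By Lemma 2, $J(A)$ has a bounded inverse. At each of the finitely many points where $\Psi_n$ is evaluated, Lemma 2 also gives
$$\Psi_n(\alpha')=J(A')\operatorname{vec}(\alpha-\alpha')+O_p(\sigma_n).$$
Hence $\hat J=J(A)+o_p(1)=J(\hat A)+o_p(1)$.

Let $\Xi_n$ be $\Psi_n(\hat\alpha)$ minus its conditional mean. The definition of $\bar\alpha$ yields
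$$\hat J\operatorname{vec}(\bar\alpha-\alpha)=\{\hat J-J(\hat A)\}\operatorname{vec}(\hat\alpha-\alpha)+\varrho(\hat A)+\Xi_n=\Xi_n+o_p(\sigma_n).\tag{A.6}$$

Let $\Omega$ be the conditional covariance of $\operatorname{vec}\psi(\hat\alpha)$. Retain only the variance due to $\varepsilon$. Then (C.5), Lemma 1(ii) and (C.2) give, for any matrix $H$ and small $\eta_0$,
$$(\operatorname{vec}H)^\top\Omega\operatorname{vec}H\ge cv\,E\{\omega(\hat A^\top T)^2(T^\top H\tilde G)^2\}\ge cv\|H\|^2.$$
Also $\|\Omega\|\le Cv$, and $E\|\psi(\hat\alpha)\|^4\le Cv^3$ by (C.5), Lemma 1(ii) and (A.1).

Since $v/n\to0$, Lyapunov's condition holds and $\sqrt{n/2}\,\Omega^{-1/2}\Xi_n$ is conditionally asymptotically standard normal. The same fourth moment bound gives $\|\hat\Omega-\Omega\|=O_p(\sqrt{v^3/n})=o_p(v)$. With (A.6), this proves the rate and the normal limit.

Finally, $\hat J^{-1}\hat\Omega^{1/2}/\sqrt v$ differs by $o_p(1)$ from $J(A)^{-1}\Omega^{1/2}/\sqrt v$. The latter matrix is determined by the first half of the sample, and its singular values are bounded above and away from zero. The chi-squared limit of the Wald statistic follows. □
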